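\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Prob{\mathbb{P}}
\def\Exp{\mathbb{E}}
\def\En{\mathcal{E}}
\def\one{\mathbf{1}}
\def\Pa{P^{(\alpha)}}
\def\err{\operatorname{err}}
\def\Re{\operatorname{Re}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{\it Remark}

\begin{document}

\title{From coverage to recovery: the sharp threshold\\ of Markovian sampling in two-dimensional $k$-space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Magnetic Resonance Imaging (MRI), Fourier coefficients have to be acquired along curves. Chauffert, Ciuciu, Weiss and Gamboa proposed to draw these curves with a Metropolis chain that has a prescribed density and occasionally jumps. They observed a compromise between continuity and reconstruction quality which their theory could not quantify. In this paper, we determine it, with the exact leading constant. On a periodic $k$-space of $n$ points, the nearest-neighbour chain recovers all $s$-sparse images by $\ell_1$ minimization after $(1+o(1))\,n\log s\,\log(s/J)/(\pi p_*)$ steps, provided $s/J\to\infty$. Here $p_*$ is the minimum of the density, $\alpha$ is the jump probability and $J=\max(1,\alpha n)$. Before that time, no decoder is stable. We then allow straight moves of length up to $b$ and compute the largest sparsity $s^\star$ recovered at a fixed acceleration factor. Without jumps, $\log^2 s^\star$ is asymptotic to an explicit multiple of $\log n+\pi b/2$, until $s^\star$ reaches $n^{1-o(1)}$. Thus a random walk that acquires a fifth of $k$-space guarantees only a sparsity $\exp(\Theta(\sqrt{\log n}))$, while straight moves of length of order $\log^2 n$ are necessary and sufficient for a sparsity $n^{1-o(1)}$.
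\end{abstract}

\section{Introduction}

Compressed Sensing \cite{Candes06,Donoho06} reconstructs a sparse vector $x\in\C^n$ from a few linear measurements. In MRI \cite{Lustig07}, $x$ holds the wavelet coefficients of an image, and one observes the Fourier transform of this image on a subset of $k$-space. When the frequencies are drawn independently, $s$ times a few logarithmic factors are enough to recover all $s$-sparse signals. For the Fourier matrix, the bounds of \cite{Rudelson08,Bourgain14,Haviv17} were recently improved to $O(s\log(2s)\log(2en/s))$ in \cite{BIK1}. A scanner, however, moves continuously through $k$-space.

Chauffert, Ciuciu, Weiss and Gamboa \cite{Chauffert13} therefore replaced independent drawings by a Markov chain. They proved that $O(s^2\log n/\epsilon)$ steps suffice, where $\epsilon$ is the spectral gap, and they asked for a bound linear in $s$. Their experiments showed that quality degrades as jumps become rarer, and suggested that smoother trajectories perform well. The sequel \cite{Chauffert14} concluded against random walks and judged the factor $1/\epsilon$ unlikely to be avoided by standard methods. This factor is also present in matrix concentration inequalities for Markov chains, such as \cite{Garg18}. For a nearest-neighbour walk in the plane it is of order $n$. Even a bound $s\log n/\epsilon$ then exceeds the time needed to visit every frequency as soon as $s\gg\log n$. Guarantees are also known for independent blocks of measurements \cite{Bigot16,Boyer19}, but they do not apply to a single connected trajectory. To our knowledge, the sparsity that the sampler of \cite{Chauffert13} really recovers has not been determined.

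We compute it here as a function of the density, the jump probability and the length of the straight pieces of the trajectory. Let $A_m$ be the matrix of the measurements acquired in $m$ steps, and let $\err_s(x)$ be the $\ell_1$ distance from $x$ to the $s$-sparse vectors. The reconstruction is
\begin{equation}
\label{eq:minL1}
x^\sharp\in\underset{A_m w=A_m x}{\operatorname{argmin}}\ \|w\|_1 ,
\end{equation}
and we use the classical null space condition.

\begin{thm}[{\cite[Theorem 4.12]{Foucart13}}]
\label{thm:nsp}
Assume that $\|x_S\|_1\le\frac14\|x\|_1$ for all $x\in\ker A_m$ and all $|S|\le s$. Then $\|x^\sharp-x\|_1\le 4\err_s(x)$ for every $x\in\C^n$.
\end{thm}

This condition fails if the trajectory misses a disc of radius much larger than $\sqrt{n/s}$. We show that, to first order, such holes are the only obstruction: recovery occurs as soon as they are filled. The recovery time is thus a cover time, whose leading constant can be computed.

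Two ingredients come from earlier work. Lemma~\ref{lem:words} is a version of the entropic descent of Burstein, Iosevich and Krause \cite{BIK1,BIK2}, which refines the level set decompositions of \cite{Bourgain14,Haviv17}. We apply it successively to aliased copies of the signal, so that no logarithm is lost. Our search for holes follows the excursion method of Dembo, Peres, Rosen and Zeitouni \cite{DPRZ04}, in the form with finitely many scales given by Schmidt \cite{Schmidt18} after \cite{Belius17}. Rotational invariance is not available here, and we replace it by a comparison with independent coins.

\subsection*{Notation}

The side $N$ is a power of two, $n=N^2$, and $G=\Z_N^2$ indexes both pixels and frequencies. We write $|\cdot|$ for the Euclidean distance on $G$ and $B(z,R)$ for a closed disc. For $v\in\C^G$ we set $\hat v(k)=\sum_a v(a)e^{-2\pi i k\cdot a/N}$, so that the mean of $|\hat v|^2$ is $\|v\|_2^2$.

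The image with coefficients $x$ is $v=\Psi x$. The matrix $\Psi$ is unitary, and each of its columns is supported in a square of fixed side $D$. This covers the pixel basis and compactly supported wavelets with a fixed number of levels. Counting dimensions shows that at most $(t+2D)^2$ columns meet a square of side $t$. In particular $\Psi$ and $\Psi^*$ are bounded on $\ell_1$, uniformly in $N$.

We fix a positive Lipschitz probability density $p$ on $\R^2/\Z^2$ and set $p_*=\min p$. The target distribution is $\mu_k\propto p(k/N)$. For the bases above, the choice $\mu_k\propto\|a_k\|_\infty^2$ of \cite{Chauffert13}, where the $a_k$ are the rows of the full unitary acquisition matrix, has this form. Indeed $n\|a_k\|_\infty^2\ge1$ is a maximum of finitely many fixed trigonometric polynomials in $k/N$.

For $g:G\to\R$ we write $\bar g$ for the uniform mean, $\mu(g)=\sum_k\mu_kg(k)$, $\|g\|_\mu^2=\mu(g^2)$ and $\|g\|_Q^2=|Q|^{-1}\sum_{k\in Q}g(k)^2$. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ depend only on $p$, $D$ and their subscripts.

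\section{Theoretical results}

\subsection{Markovian sampling}

Let $b\ge1$ be an integer, and let $\nu$ be the uniform distribution on $\{d\in\Z^2:0<\|d\|_1\le b\}$. For each such $d$, fix a shortest lattice path from $0$ to $d$ that stays within distance $2$ of the segment $[0,d]$. We denote its set of vertices by $\gamma_d$, and we choose the paths so that $\gamma_{-d}=\gamma_d-d$. The Metropolis kernel $P$ is given by
\[
P(k,k+d)=\nu(d)\min(1,\mu_{k+d}/\mu_k),
\]
the remaining mass staying at $k$. As in \cite{Chauffert13}, the chain $X_0,X_1,\dots$ starts from $\mu$ and has kernel $\Pa=(1-\alpha)P+\alpha\tilde P$, where $\tilde P(k,k')=\mu_{k'}$ is a jump.

A move from $k$ to $k+d$ acquires the frequencies $k+\gamma_d$. A jump or a rejected move acquires only its endpoints. We denote by $\Omega_m$ the set acquired in $m$ steps, so that $A_mx$ is the restriction of $\widehat{\Psi x}$ to $\Omega_m$. For $b=1$ this is the sampler of \cite{Chauffert13} on the periodic grid. Larger values of $b$ give straighter trajectories. Set
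\[
\sigma^2=\sum_d\nu(d)|d|^2,\qquad J=\max(1,\alpha n/\sigma^2),\qquad \ell=N/\sqrt J .
\]
We have $\sigma^2=b^2/3+O(b)$, and $\sigma=1$ when $b=1$. The length $\ell$ is the typical extent of a continuous piece of the trajectory. The parameters $s,b,\alpha$ may depend on $N$.

\begin{thm}
\label{thm:time}
Assume that $s\le n/b^4$ and $s/J\to\infty$. Fix $\varepsilon\in(0,1)$ and set
\begin{equation}
\label{eq:m0}
m_\star=\frac{n}{\pi\sigma^2p_*}\,\log s\,\log\frac sJ .
\end{equation}
\begin{enumerate}[(i)]
\item If $m\ge(1+\varepsilon)m_\star$, then w.h.p.\ $\|x^\sharp-x\|_1\le4\err_s(x)$ for all $x\in\C^n$. In particular, \eqref{eq:minL1} recovers every $s$-sparse signal exactly.
\item If $m\le(1-\varepsilon)m_\star$, then w.h.p.\ $\ker A_m$ contains a vector $x\ne0$ with $\err_s(x)=o(1)\|x\|_1$. Hence \eqref{eq:minL1} fails on some $s$-sparse signal, and no decoder has $\ell_1$ error at most a fixed multiple of $\err_s$.
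\end{enumerate}
\end{thm}

The chain visits many frequencies repeatedly, so the number of steps is not the number of distinct measurements. Fix an acceleration factor $r>1$ and stop as soon as $|\Omega_m|\ge n/r$. Let $s^\star\le n$ be the largest $s$ such that \eqref{eq:minL1} then recovers every $s$-sparse signal. Define $\lambda>0$ by $\int(1-e^{-\lambda p})=1/r$.

\begin{thm}
\label{thm:acc}
Assume that $b=n^{o(1)}$ and $J\le n^{1-a}$ for a fixed $a>0$. Let $y$ be the positive root of
\begin{equation}
\label{eq:law}
y\,(y+\log J)=\lambda p_*\Bigl(\log\frac nJ+\frac{\pi b}{2}\Bigr).
\end{equation}
If $y\to\infty$, then
\[
\frac{\log(s^\star/J)}{\min\bigl(y,\log(n/J)\bigr)}\longrightarrow1\quad\text{in probability.}
\]
If $y$ stays bounded, then $s^\star/J$ is bounded in probability.
\end{thm}

Under the hypotheses of either theorem, $b=o(N)$ and $\alpha\le\sigma^2/\ell^2\to0$. We assume this from now on.

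\subsection{Occupation estimates}

The kernel $\Pa$ is reversible with respect to $\mu$. Its Dirichlet form $\En(g)=\langle g,(I-\Pa)g\rangle_\mu$ is
\[
\En(g)=\frac{1-\alpha}2\sum_{k,d}\nu(d)\min(\mu_k,\mu_{k+d})\bigl(g(k+d)-g(k)\bigr)^2+\alpha\operatorname{Var}_\mu(g).
\]
Hence $\En\ge(p_*-o(1))\En_0$, where
\[
\En_0(g)=\frac1{2n}\sum_{k,d}\nu(d)\bigl(g(k+d)-g(k)\bigr)^2+\alpha\|g-\bar g\|_G^2=\sum_{\xi\ne0}(\alpha+\phi_\xi)|c_\xi|^2 .
\]
Here $c_\xi=\hat g(\xi)/n$ and $\phi_\xi=\sum_d\nu(d)(1-\cos(2\pi\xi\cdot d/N))$. With $u_\xi=\pi^2\sigma^2|\xi|^2/n$, we have the elementary bounds $\phi_\xi\ge c\min(1,u_\xi)$ and $|\phi_\xi-u_\xi|\le Cu_\xi^2$. The first gives
\begin{equation}
\label{eq:poincare}
\|g-\bar g\|_\mu^2\le C(n/\sigma^2)\,\En(g).
\end{equation}
Together they give $(\alpha+\phi_\xi)^{-1}\le(\alpha+u_\xi)^{-1}+C$. Summing separately over $|\xi|\le N/\ell$ and $|\xi|>N/\ell$, we obtain, for $b\le\rho\le\ell$,
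\begin{equation}
\label{eq:green}
\sum_{0<|\xi|\le N/\rho}\frac1{\alpha+\phi_\xi}\le\frac{2n}{\pi\sigma^2}\Bigl(\log\frac\ell\rho+C\Bigr).
\end{equation}

\begin{lemma}
\label{lem:local}
Let $\rho\ge b$ with $\ell/\rho\to\infty$, and set $H(\rho)=2n\log(\ell/\rho)/(\pi\sigma^2p_*)$. Uniformly over $g$ and over squares $Q$ of side $\rho$,
\[
\|g-\bar g\|_Q+\|g-\bar g\|_\mu\le(1+o(1))\sqrt{H(\rho)\En(g)} .
\]
\end{lemma}

\begin{proof}
Write $g-\bar g=g_1+g_2$, where $g_1$ collects the frequencies $0<|\xi|\le N/\rho$. By Cauchy--Schwarz and \eqref{eq:green}, $\|g_1\|_\infty^2\le(1+o(1))H(\rho)\En(g)$. The other frequencies satisfy $\phi_\xi\ge c\sigma^2/\rho^2$, so $\|g_2\|_Q^2\le(n/\rho^2)\|g_2\|_G^2\le C(n/\sigma^2)\En(g)$. This term and \eqref{eq:poincare} are $o(H(\rho)\En(g))$.
\end{proof}

Such inequalities give concentration through the standard Feynman--Kac argument, which also underlies \cite{Lezaud98}.

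\begin{lemma}
\label{lem:fk}
Let $W:G\to(-\infty,1/2]$ satisfy $\mu(Wg^2)\le\En(g)$ for all $g$. Then $\Exp\exp\sum_{t<m}W(X_t)\le2$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Let $U=(1-W)^{-1}$, so that $e^W\le U\le2$. The hypothesis says that the self-adjoint operator $U^{1/2}\Pa U^{1/2}$ has largest eigenvalue at most $1$. Its entries are nonnegative, so its norm is at most $1$. Therefore
\[
\Exp\prod_{t<m}U(X_t)=\bigl\langle U^{1/2},(U^{1/2}\Pa U^{1/2})^{m-1}U^{1/2}\bigr\rangle_\mu\le\mu(U)\le2. \qedhere
\]
\end{proof}

\subsection{Recovery above the threshold}

We first check that the chain spreads over a square of side $\rho$ in a time of order $\rho^2/b^2$.

\begin{lemma}
\label{lem:spread}
Let $b\le\rho\le c\ell$. There are an integer $1\le T\le C\rho^2/b^2$ and weights $\beta_0,\dots,\beta_T\ge0$ of sum at most $1$ such that $\sum_j\beta_j(\Pa)^j(k,k')\ge c\rho^{-2}$ whenever $k,k'$ lie in a common square of side $\rho$.
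\end{lemma}

\begin{proof}
Consider the walk that makes steps of law $\nu$ at rate one. Let $u$ be uniform on $\{-b,\dots,b\}$. The displacement at time $1$ has law at least $c\,u\otimes u$: use three steps when $b$ is large, and irreducibility otherwise. At an integer time $t$, its law is therefore a mixture of translates of $(u\otimes u)^{*j}$, with $j$ binomial of parameters $t,c$. The law $u^{*j}$ is unimodal, with maximum at most $C/(b\sqrt j)$. A shift by at most $\rho$ thus changes it by at most $C\rho/(b\sqrt j)$ in total variation.

Take $t=\lceil C\rho^2/b^2\rceil$ with $C$ large. The laws at time $t$ started from $k$ and $k'$ are then at distance at most $1/8$. By Chebyshev's inequality, their minimum has mass at least $3/4$ on a square $Q$ of side $O(\rho)$.

The rates of the continuous-time Metropolis chain are $\nu(d)(1-O(b/N))$. The relative entropy between the two path laws on $[0,t]$ is thus $O(tb^2/n)=O(\rho^2/n)$, and their total variation distance is $O(\rho/N)$. Discarding the paths with more than $16t$ steps costs at most $1/16$. Hence the kernel $\mathsf K=\sum_{j\le16t}e^{-t}t^jP^j/j!$ satisfies $\sum_{z\in Q}\min(\mathsf K(k,z),\mathsf K(k',z))\ge1/2$. By reversibility and Cauchy--Schwarz,
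\[
\mathsf K^2(k,k')=\sum_z\mathsf K(k,z)\mathsf K(k',z)\mu_{k'}/\mu_z\ge c/|Q| .
\]
Take $T=32t$ and let the $\beta_j$ be the coefficients of $\mathsf K^2$ as a polynomial in $P$. It remains to note that $(\Pa)^j\ge(1-\alpha)^TP^j$ for $j\le T$, and that $\alpha T\le C\rho^2/\ell^2\le1/2$.
\end{proof}

The next lemma is deterministic. It encodes the level sets of a Fourier transform by short words, using the method of \cite{BIK1,BIK2}. We write $|\mathsf u|$ for the length of a word $\mathsf u$.

\begin{lemma}
\label{lem:words}
Let $G'$ be a discrete torus with $q$ points. To each word $\mathsf u$ on an alphabet of $4q+1$ letters one can attach a set $E(\mathsf u)\subset G'$ with the following property. For every $w\in\C^{G'}$ with $\|w\|_1\le1/2$, there are nonempty words $\mathsf u_0,\mathsf u_1,\dots$ such that
\[
\frac{|\hat w|^2}{100}\le\sum_{l\ge0}4^{-l}\one_{E(\mathsf u_l)}\le2|\hat w|^2,
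\qquad
\sum_{l\ge0}4^{-l}|\mathsf u_l|\le C\log\bigl(2+q\|w\|_2^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathcal A=G'\times\{\pm1,\pm i\}$, and let $\varphi_{a,\zeta}$ be $\zeta$ times the Fourier transform of the Dirac mass at $a$. It has modulus one. For a probability $\omega$ on $\mathcal A$, put $f_\omega=\sum\omega(a,\zeta)\varphi_{a,\zeta}$. The weights $(\Re\bar\zeta w(a))_+$ have sum at most $1$. Adding the same constant to all of them gives a probability $\omega$ with $f_\omega=\hat w$. By Jensen's inequality, its entropy relative to the uniform law is at most $\log(4q\|\omega\|_2^2)\le\log(2+8q\|w\|_2^2)$.

The alphabet is $\mathcal A\cup\{*\}$. A word is read starting from $\theta=2$ and from the uniform law $\omega'$. The letter $*$ halves $\theta$. The letter $(j,\zeta')$ multiplies each $\omega'(a,\zeta)$ by $\exp(\theta\Re\zeta'\varphi_{a,\zeta}(j))$ and then normalizes $\omega'$. At the end we set $E(\mathsf u)=\{|f_{\omega'}|>3\theta\}$.

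Given $w$, we write a word in stages $l=0,1,\dots$ Stage $l$ begins with $*$, so that $\theta=2^{-l}$. Then, as long as some $(j,\zeta')$ satisfies $\Re\zeta'(f_\omega-f_{\omega'})(j)>\theta$, we append that letter. By Hoeffding's lemma, this changes the entropy of $\omega$ relative to $\omega'$ by at most
\[
-\theta\Re\zeta'(f_\omega-f_{\omega'})(j)+\theta^2/2\le-\theta^2/2 .
\]
So the numbers $n_l$ of letters appended in this way satisfy $\sum_l4^{-l}n_l\le2\log(2+8q\|w\|_2^2)$. Let $\mathsf u_l$ be the word at the end of stage $l$. Its length is $\sum_{l'\le l}(n_{l'}+1)$, which gives the second claim. At that moment $\|\hat w-f_{\omega'}\|_\infty\le2\cdot2^{-l}$, hence
\[
\{|\hat w|>5\cdot2^{-l}\}\subset E(\mathsf u_l)\subset\{|\hat w|>2^{-l}\}.
\]
Since $|\hat w|\le1$, the first claim follows.
\end{proof}

When $\rho\le N$ is a power of two, the squares $\rho j+\{0,\dots,\rho-1\}^2$ are called $\rho$-cells, and $\Pi_\rho$ denotes averaging over each of them. We can now show that coverage implies recovery.

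\begin{prop}
\label{prop:cover}
There is a constant $\kappa$ with the following property. Let $\rho$ be a power of two with $\max(b,b^2/2)\le\rho\le c\ell$, let $q=n/\rho^2$, and fix $m$. Outside an event of probability $1/q$, if $X_0,\dots,X_{m-1}$ visit each $\rho$-cell at least $\kappa(\rho/b)^2\log q$ times, then $A_{m'}$ satisfies the hypothesis of Theorem~\ref{thm:nsp} for all $s\le q$ and $m'\ge m+C\rho^2/b^2$.
\end{prop}

\begin{proof}
Let $L\ge4$ be a constant power of two, chosen below. Let $I$ be the first integer with $\rho L^{-I}<b$. Put $\rho_i=\rho L^{-i}$ for $i<I$, $\rho_I=1$ and $q_i=n/\rho_i^2$. Since $\rho\le2(\rho/b)^2\le2L^{2I}$, we have $q_i\le qL^{5i}$ for all $i\le I$. Let $T_i$ be given by Lemma~\ref{lem:spread} for $\rho_i$. Put $m_0=m$ and $m_{i+1}=m_i+T_i$, so that $m_I\le m+C\rho^2/b^2$.

\emph{One set.} Fix $i<I$ and $E\subset G$, and let $Y_t=\sum_j\beta_j\one_E(X_{t+j})\in[0,1]$. Lemma~\ref{lem:spread} and the bound $e^{-Y_t}\le1-Y_t/2$ give
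\[
\Exp\bigl[e^{-Y_t}\mid X_0,\dots,X_t\bigr]\le\exp\bigl(-c\,\Pi_{\rho_i}\one_E(X_t)\bigr).
\]
The variable $Y_t$ is known at time $t+T_i$. So the sum of $c\,\Pi_{\rho_i}\one_E(X_t)-Y_t$ over the $t<m_i$ in one residue class modulo $T_i$ has exponential moment at most $1$. By convexity, the same holds for the average of these $T_i$ sums. Thus, with probability at least $1-e^{-u}$,
\begin{equation}
\label{eq:oneset}
c\sum_{t<m_i}\Pi_{\rho_i}\one_E(X_t)\le\sum_{t<m_{i+1}}\one_E(X_t)+T_iu .
\end{equation}
Apply this to the sets $E(\mathsf u)$ of Lemma~\ref{lem:words} on the torus with $q_{i+1}$ points, viewed as unions of $\rho_{i+1}$-cells, with $u=2|\mathsf u|\log(4q_{i+1}+1)$. Summed over nonempty words and over $i$, the failure probability is at most $\sum_i1/(4q_{i+1})\le1/q$. We assume from now on that all these inequalities hold.

\emph{One scale.} Let $v\in\C^G$ with $\|v\|_1=1/2$, and put $\Sigma_i=\sum_{t<m_i}\Pi_{\rho_i}|\hat v|^2(X_t)$. For an offset $h\in\{0,\dots,\rho_{i+1}-1\}^2$, define the aliased vector
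\[
w_h(a')=\sum_{a\equiv a'\ (\mathrm{mod}\ N/\rho_{i+1})}v(a)e^{-2\pi ih\cdot a/N}.
\]
Then $\|w_h\|_1\le1/2$ and $\hat w_h(j)=\hat v(\rho_{i+1}j+h)$. The average of $|\hat w_h|^2$ over $h$ is therefore $\Pi_{\rho_{i+1}}|\hat v|^2$, and the average of $\|w_h\|_2^2$ is $\|v\|_2^2$. Sum \eqref{eq:oneset} with weights $4^{-l}$ over the words attached to $w_h$, and average over $h$. By concavity of the logarithm,
\[
\Sigma_i\le C_0\Sigma_{i+1}+C_0(\rho_i/b)^2\log q_{i+1}\,\log\bigl(2+q_{i+1}\|v\|_2^2\bigr),
\]
where $C_0$ does not depend on $L$. We choose $L\ge C_0$.

\emph{All scales.} Let $v=\Psi x$ with $0\ne x\in\ker A_{m'}$, normalized as above, and put $\eta=q\|v\|_2^2$. Then $\Sigma_I=0$. Since $\sum_i(i+1)^2C_0^iL^{-2i}$ is bounded, iterating gives
\[
\Sigma_0\le C(\rho/b)^2\log q\,\log(2+\eta).
\]
The assumption on the visits gives $\Sigma_0\ge\kappa\eta(\rho/b)^2\log q$. Hence $\kappa\eta\le C(1+\eta)$, and $\eta\le2C/\kappa$ when $\kappa\ge2C$. For $|S|\le q$ we get $\|x_S\|_1\le\sqrt q\,\|x\|_2=\sqrt\eta$, whereas $\|x\|_1\ge c$. It suffices to take $\kappa$ large.
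\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(i)]
Let $\rho$ be the largest power of two not exceeding $N/\sqrt s$. Then $s\le q<4s$ and $\ell/\rho\to\infty$, and Proposition~\ref{prop:cover} applies. Put $H=H(\rho)$, so that $H\log q\sim m_\star$. Fix $\delta>0$ with $(1+\delta)^2<1+\varepsilon$. For a $\rho$-cell $Q$, Lemma~\ref{lem:local} gives $\|g\|_\mu\le\|g\|_Q+(1+o(1))\sqrt{H\En(g)}$, hence
\[
\|g\|_\mu^2\le(1+\delta)H\En(g)+C_\delta\,q\,\mu(\one_Qg^2).
\]
Apply Lemma~\ref{lem:fk} with $W=(1-C_\delta q\one_Q)/((1+\delta)H)$. During $\lceil(1+\delta)^2H\log q\rceil$ steps, $Q$ receives fewer than $\kappa(\rho/b)^2\log q$ visits with probability at most
\[
2\exp\Bigl(-(1+\delta)\log q+\frac{C_\delta\kappa n}{b^2H}\log q\Bigr)=q^{-1-\delta+o(1)} .
\]
We conclude by a union bound over the $q$ cells, Proposition~\ref{prop:cover} and Theorem~\ref{thm:nsp}, since $\rho^2/b^2=o(m_\star)$.
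\end{proof}

\subsection{Failure below the threshold}

We keep the hypotheses of Theorem~\ref{thm:time}. By monotonicity we may take $m=\lfloor(1-\varepsilon)m_\star\rfloor$. Fix $\delta>0$ with $(1+\delta)^4(1-\varepsilon)<1-2\delta$, and then a large integer $K$ depending on $\delta$ and $\varepsilon$. Define
\[
\Lambda=(s/J)^{1/(2K+10)},\qquad R_j=\ell\Lambda^{-4-j},\qquad
\tau=\Bigl\lfloor\frac{(1-2\delta)\log s}{K+5}\Bigr\rfloor,\qquad t_j=(K-j)^2\tau
\]
for $0\le j\le K$. Then $\Lambda\to\infty$, $R_0=o(N)$ and $R_K=\Lambda N/\sqrt s\ge\Lambda b$. We look for a disc $B(z,R_K)$ that the chain avoids.

\begin{lemma}
\label{lem:super}
For each $z$ there is a function $\psi(k)=\log(R_0/|k-z|)+o(1)$ such that, uniformly for $R_K/2\le|k-z|\le2R_0$,
\[
P\psi(k)\le\psi(k),\qquad\sum_{k'}P(k,k')\bigl(\psi(k')-\psi(k)\bigr)^2=\frac{(1+o(1))\,\sigma^2}{2|k-z|^2}.
\]
\end{lemma}

\begin{proof}
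With $R=|k-z|$, take $\psi=\log(R_0/R)-C_1(R/N+b/R)$. In this range $|\nabla\psi|=(1+o(1))/R$, and the fourth derivatives are $O(R^{-4})$. This gives the second claim. A move is rejected with probability $O(b/N)$, and $\nu$ is symmetric with covariance $\sigma^2I/2$. By Taylor's formula,
\[
P\psi-\psi=\frac{\sigma^2}4\Delta\psi+O\Bigl(\frac{b^2}{NR}+\frac{b^4}{R^4}\Bigr),
\qquad
\Delta\psi=-C_1\Bigl(\frac1{NR}+\frac b{R^3}\Bigr).
\]
For large $N$ the implied constant does not depend on $C_1$, so a large $C_1$ gives the first claim.
\end{proof}

An excursion around $z$ begins when the chain is in $B(z,R_1)$ and no excursion is in progress. It ends when the chain is next outside $B(z,R_0)$. Let $Y_z$ be the number of excursions begun by time $m$.

\begin{lemma}
\label{lem:exc}
If $K$ is large enough and $p(k/N)\le(1+\delta)p_*$ on $B(z,R_0)$, then $\Prob(Y_z>t_1)\le2s^{-2}$ for large $N$.
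\end{lemma}

\begin{proof}
Fix a smooth convex function $\chi$ that vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. Let $f=\min(1,\chi(\psi)/(\log\Lambda-3))$ on the annulus of Lemma~\ref{lem:super}, extended by $1$ inside and by $0$ outside. Then $f=1$ on $B(z,R_1)$ and $f=0$ outside $B(z,R_0)$. Put $V=(Pf-f)_+\le1$. By Lemma~\ref{lem:super} and Taylor's formula for $\chi$, $V$ vanishes unless $e^{-3}R_0\le|k-z|\le R_0$, and there
\[
V(k)\le\frac{\sigma^2\bigl(\chi''(\log(R_0/|k-z|))+o(1)\bigr)}{4|k-z|^2\log\Lambda}.
\]
Since $\int\chi''=1$, a Riemann sum gives the first of the bounds
\begin{equation}
\label{eq:muV}
\mu(V)\le(1+\delta+o(1))\frac{\pi\sigma^2p_*}{2n\log\Lambda},
\qquad
\alpha\mu(f)\le\frac{C\sigma^2}{n\Lambda^{8}} .
\end{equation}
The second follows from $\alpha\le\sigma^2/\ell^2$.

Apply Lemma~\ref{lem:local} to a square $Q\supset B(z,R_0)$ of side $\rho=\lceil3R_0\rceil$. We have $\|V\|_\infty\mu(Q)H(\rho)\le C$, with $C$ independent of $K$. Hence $\mu(Vg^2)^{1/2}\le\mu(V)^{1/2}\|g\|_\mu+C\En(g)^{1/2}$. Lemma~\ref{lem:fk} thus applies to $W=\theta(V-(1+\delta)\mu(V))$ with $\theta=c\delta\le\delta$, and
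\begin{equation}
\label{eq:expV}
\Exp\exp\Bigl(\theta\sum_{t<m}V(X_t)\Bigr)\le2e^{\theta(1+\delta)m\mu(V)} .
\end{equation}

Let $Y(t)$ count the excursions begun by time $t$. Set $F_t=(1+\theta)^{Y(t)}$ during an excursion, and $F_t=(1+\theta)^{Y(t)}(1+\theta f(X_t))$ otherwise. In the first case $F_{t+1}=F_t$. In the second, $F_{t+1}=(1+\theta)^{Y(t)}(1+\theta f(X_{t+1}))$. Since $\Pa f-f\le V+\alpha\mu(f)$, the process $F_t\exp(-\theta\sum_{t'<t}(V(X_{t'})+\alpha\mu(f)))$ is a supermartingale, and $F_0\le2$. With \eqref{eq:expV} and Cauchy--Schwarz, this gives
\[
\Exp(1+\theta)^{Y_z/2}\le2\exp\Bigl(\frac{\theta m}2\bigl[(1+\delta)\mu(V)+\alpha\mu(f)\bigr]\Bigr).
\]
By \eqref{eq:m0} and \eqref{eq:muV}, $m$ times the bracket is at most $((1+\delta)^2(1-\varepsilon)+o(1))(K+5)\log s$. For large $K$ this is at most $t_1/(1+\delta)^2$. As $\log(1+\theta)\ge\theta/(1+\delta)$, Markov's inequality yields $\Prob(Y_z>t_1)\le2e^{-c\delta^2t_1}$. Finally $t_1\ge cK\log s$, so a large $K$ gives the claim.
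\end{proof}

The next lemma supplies the independence needed for a second moment argument. Let $(\mathcal G_t)_{t\le m}$ be a filtration and $\beta\in(0,1)$. A \emph{trial} consists of stopping times $T\le T'\le m$ and a $\mathcal G_{T'}$-measurable outcome $\xi\in\{0,1\}$ with $\Prob(\xi=1\mid\mathcal G_T)\le\beta$.

\begin{lemma}
\label{lem:coins}
Using additional randomness, one can attach to each trial of a finite collection a coin $\xi'\in\{0,1\}$ with $\xi'\ge\xi$, so that the following holds. In any subcollection whose intervals $[T,T')$ are almost surely pairwise disjoint, the coins are independent Bernoulli variables of mean $\beta$.
\end{lemma}

\begin{proof}
Let $\varpi=\Prob(\xi=1\mid\mathcal G_T)$. Given $\mathcal G_m$, turn each outcome $0$ into a $1$ with probability $(\beta-\varpi)/(1-\varpi)$, independently. Then
\[
\Exp[\xi'-\beta\mid\mathcal G_m]=(1-\beta)\frac{\xi-\varpi}{1-\varpi}.
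\]
This is the final value of a bounded martingale that is zero up to time $T$ and constant from time $T'$ on. A product of such martingales, no two of which change at the same step, is a martingale. Hence $\Exp\prod(\xi'-\beta)=0$ over any nonempty set of disjoint trials. These moments determine the joint law.
\end{proof}

\begin{prop}
\label{prop:hole}
W.h.p., $\Omega_m$ misses a disc of radius $\frac12\Lambda N/\sqrt s$.
\end{prop}

\begin{proof}
\emph{Centres.} In the region where $p(k/N)\le(1+\delta)p_*$, place at least $c_\delta J\Lambda^8$ disjoint discs of radius $2R_0$, centred at points of $G$. The \emph{centres} of such a disc $B(z_0,2R_0)$ are the points of $z_0+\lfloor R_K\rfloor\Z^2$ in $B(z_0,R_0)$. There are at most $s$ centres in all. By Lemma~\ref{lem:exc}, w.h.p.\ $Y_z\le t_1$ for all of them.

Call a disc \emph{free} if it contains neither $X_0$ nor the landing point of a jump made by time $m$. For each disc $B$ we have $m\alpha\mu(B)\le C_K\Lambda^{-8}\log\Lambda\,\log s=o(\log s)$. So $B$ is free with probability $(1-\mu(B))(1-\alpha\mu(B))^m=s^{-o(1)}$. These events are pairwise negatively correlated. Note also that
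\begin{equation}
\label{eq:count}
J\Lambda^{8+2i}\ge s^{(i+4)/(K+5)}\qquad(0\le i\le K).
\end{equation}
By Chebyshev's inequality, w.h.p.\ the number $\mathcal N$ of free discs is at least $J\Lambda^8s^{-o(1)}$. We condition on $X_0$, the jump times and the landing points, with $\mathcal N$ satisfying this bound. Between jumps the chain still moves according to $P$. From now on we only consider the centres of free discs.

\emph{Trials.} For a centre $z$, define a level in $\{0,\dots,K\}$. It equals $0$ at time $0$ and after each jump. Otherwise it passes from $j$ to $j+1$ when the chain enters $B(z,R_{j+1})$, and from $j$ to $j-1$ when the chain leaves $B(z,R_{j-1})$. There are $Y_z$ passages from $0$ to $1$, and the chain can be in $B(z,R_K)$ only at level $K$.

For $1\le j<K$, each stay at level $j$, cut at time $m$, is a trial of type $(z,j)$. Its outcome is $1$ if it ends at level $j+1$. Trials that never start have $T=T'=m$ and outcome $0$. During a trial the chain lies in the annulus $R_{j+1}<|k-z|\le R_{j-1}$, and it starts with $\psi=j\log\Lambda+o(1)$. Under $P$, it leaves the annulus with $\psi=(j\pm1)\log\Lambda+o(1)$. An interruption by a jump or by time $m$ gives outcome $0$. By Lemma~\ref{lem:super} and optional stopping, Lemma~\ref{lem:coins} applies with $\beta=1/2+o(1)$.

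Let $E_{z,j}$ be the event that the first $t_j+t_{j+1}$ coins of type $(z,j)$ contain exactly $t_j$ zeros, and let $E_z=\bigcap_{1\le j<K}E_{z,j}$. Suppose that there are at most $t_j$ passages from $j-1$ to $j$. Then every stay at level $j$ is preceded by fewer than $t_j$ outcomes $0$ of the same type. On $E_{z,j}$ there are therefore at most $t_j+t_{j+1}$ stays, and at most $t_{j+1}$ passages to $j+1$. Since $t_K=0$, the chain avoids $B(z,R_K)$ on $E_z\cap\{Y_z\le t_1\}$. Then $\Omega_m$ avoids $B(z,R_K-b)\supset B(z,R_K/2)$. It remains to show that some $E_z$ occurs w.h.p.

\emph{First moment.} For integers $t>t'\ge0$,
\[
\binom{t+t'}{t}2^{-t-t'}\ge\frac{e^{-(t+t')\mathcal I(u)}}{t+t'+1}\ge\frac{e^{-(\sqrt t-\sqrt{t'})^2}}{t+t'+1},\qquad u=\frac{t-t'}{t+t'} .
\]
The first inequality is the usual entropy bound, with $\mathcal I(u)=\int_0^u\operatorname{artanh}$. The second follows from $\operatorname{artanh}u\le u/\sqrt{1-u^2}$. Since $(\sqrt{t_j}-\sqrt{t_{j+1}})^2=\tau$ and $\beta\to1/2$,
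\[
\Prob(E_{z,j})\ge e^{-\tau}s^{-o(1)}\ge s^{-(1-\delta)/(K+5)}=:\vartheta .
\]
Trials with the same centre are disjoint in time, so $\Prob(E_z)=\prod_j\Prob(E_{z,j})$. This number does not depend on $z$.

\emph{Second moment.} Trials in disjoint annuli are also disjoint in time. So $E_z$ and $E_{z'}$ are independent for centres of different discs. For centres of the same disc, let $i\in\{0,\dots,K\}$ be the largest index with $|z-z'|\le2R_i$. Given $z$, the proportion of the centres $z'$ of its disc with index $i$ is at most $C\Lambda^{-2i}$.

The trials $(z',j')$ with $j'\ge i+2$ take place in $B(z',R_{i+1})$, which lies in $\{R_{i+1}<|k-z|\le3R_i\}$. They are thus disjoint from the trials $(z,j)$ with $|j-i|\ge2$. Dropping the other events, at most $i+4$ in number, gives $\Prob(E_z\cap E_{z'})\le\vartheta^{-i-4}\Prob(E_z)^2$. For $Z=\sum_z\one_{E_z}$ we obtain from \eqref{eq:count}
\[
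\frac{\operatorname{Var}Z}{(\Exp Z)^2}\le\frac C{\mathcal N}\sum_{i=0}^K\Lambda^{-2i}\vartheta^{-i-4}\le s^{o(1)}\sum_{i=0}^Ks^{-\delta(i+4)/(K+5)}\longrightarrow0 .
\]
Hence $Z>0$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(ii)]
Let $B(z,R)$ be the disc of Proposition~\ref{prop:hole}. Define $v$ by $\hat v(k)=\varphi((k-z)/R)$, where $\varphi$ is a fixed smooth function supported in the unit disc with $\varphi(0)=1$. Then $x=\Psi^*v\in\ker A_m$ and $\|x\|_1\ge c\|v\|_1\ge c$. Let $Q=\{a:\|a\|_\infty\le\sqrt s/4\}$. By Poisson summation and the decay of the Fourier transform of $\varphi$, for every $l\ge1$,
\[
\sum_{a\notin Q}|v(a)|\le C_l\frac{R^2}{n}\sum_{a\in\Z^2,\ \|a\|_\infty>\sqrt s/4}\Bigl(\frac{R|a|}N\Bigr)^{-2-l}\le C_l\Lambda^{-l}.
\]
Let $S$ index the columns of $\Psi$ that meet $Q$. Then $|S|\le s$ for large $N$, and
\begin{equation}
\label{eq:tail}
\|x_{S^c}\|_1\le C_l\Lambda^{-l}.
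\end{equation}
This proves the first assertion. The $s$-sparse vector $x_S$ has the same measurements as $-x_{S^c}$, whose $\ell_1$ norm is smaller, so \eqref{eq:minL1} fails on $x_S$. A decoder with error $O(\err_s)$ must return $0$ on zero data. Its error on $x$ is then $\|x\|_1$, which is not $O(\err_s(x))$.
\end{proof}

\begin{remark}
The set $S$ is a fixed square patch which does not depend on the trajectory. If $J\le s^{1-a}$ for a fixed $a>0$, then \eqref{eq:minL1} fails w.h.p.\ on a single signal $x^0$ with support $S$ and independent uniform phases, drawn independently of the chain. Indeed, optimality of $x^0$ requires $|\langle x_S,\operatorname{sgn}x^0\rangle|\le\|x_{S^c}\|_1$. The right-hand side is at most $s^{-2}$ by \eqref{eq:tail} with $l$ large, while $\|x_S\|_\infty\ge c/s$. Conditioning on all phases except that of the largest entry of $x_S$ bounds the probability of this inequality by $O(1/s)$.
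\end{remark}

\subsection{Number of acquired coefficients}

We now work under the hypotheses of Theorem~\ref{thm:acc}. Let $\bar b=\sum_d\nu(d)|\gamma_d|=(2b+4)/3$, so that $\sigma^2/\bar b=b/2+O(1)$. Set
\begin{equation}
\label{eq:M}
\Gamma=\frac{2n\log\ell}{\pi\sigma^2},\qquad
M=\Gamma+\frac n{\bar b}\ \sim\ \frac n{\pi\sigma^2}\Bigl(\log\frac nJ+\frac{\pi b}2\Bigr).
\end{equation}
The two terms of $M$ add like resistances in series. The first accounts for approaching a given frequency, and the second for passing exactly through it.

\begin{prop}
\label{prop:range}
If $m/M\to t\in(0,\infty)$, then $|\Omega_m|/n\to\int(1-e^{-tp})$ in probability.
\end{prop}

\begin{proof}
By monotonicity we may assume that $m$ is even. For $Z\subset G$, let $P_Z(z,z')$ be the probability of stepping from $z$ to $z'$ without acquiring a point of $Z$, and let $\kappa_Z=1-P_Z\one$. A move and its reversal acquire the same points, so $P_Z$ is self-adjoint on $L^2(\mu)$. We have $\Prob(Z\cap\Omega_m=\emptyset)=\langle\one,P_Z^m\one\rangle_\mu$ and
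\begin{equation}
\label{eq:killed}
\En_Z(g):=\langle g,(I-P_Z)g\rangle_\mu=\frac12\sum_{z,z'}\mu_zP_Z(z,z')\bigl(g(z)-g(z')\bigr)^2+\mu(\kappa_Zg^2)\ \ge\ \frac12\En(g).
\end{equation}

Fix $k$ and write $p_k=p(k/N)$. All estimates below are uniform in $k$. Let $\omega(z)=\nu\{d:k\in z+\gamma_d\}/\bar b$. This is a probability on $B(k,b)$, and
\begin{equation}
\label{eq:kill}
\mu_z\kappa_{\{k\}}(z)=(1+o(1))\frac{p_k\bar b}n\,\omega(z)+O(\alpha/n^2).
\end{equation}
As the paths are straight, $\bar b\,\omega(z)\le C/(1+|z-k|)$. Hence $n\|\omega\|_2^2\le Cn\log(2b)/b^2=o(\Gamma)$.

Let $f$ equal $1$ on $B(k,b\log n)$, vanish outside $B(k,\ell/\log n)$, and be affine in $\log|z-k|$ in between. The logarithm of the ratio of these radii is $(1+o(1))\log\ell$. A Riemann sum gives
\begin{equation}
\label{eq:test}
\En_0(f)=(1+o(1))/\Gamma,\qquad\En(f)=(1+o(1))\,p_k/\Gamma,
\end{equation}
where the jumps contribute $O(\alpha\ell^2/(n\log^2n))=o(1/\Gamma)$.

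\emph{One point.} Take $g=1-(\Gamma/M)f$. Then $\|g-1\|_\mu\to0$, and $g=n/(\bar bM)$ on the support of $\omega$. By \eqref{eq:kill}, \eqref{eq:test} and $\alpha/n=o(1/M)$,
\[
\En_{\{k\}}(g)\le(1+o(1))\frac{p_k}{M^2}\Bigl(\Gamma+\frac n{\bar b}\Bigr)=(1+o(1))\frac{p_k}M .
\]
Jensen's inequality for the spectral measure of $g$ then gives
\begin{equation}
\label{eq:one}
\Prob(k\notin\Omega_m)=\langle g,P_{\{k\}}^mg\rangle_\mu+o(1)\ge e^{-tp_k}-o(1).
\end{equation}

\emph{Two points.} Let $h$ represent the functional $g\mapsto\omega(g)-\bar g$ for the bilinear form $\En_0$. By \eqref{eq:green} with $\rho=b$ and Parseval's identity,
\[
\En_0(h)=\sum_{\xi\ne0}\frac{|\hat\omega(\xi)|^2}{\alpha+\phi_\xi}\le(1+o(1))\Gamma+Cn\|\omega\|_2^2=(1+o(1))\Gamma .
\]
Also $\En_0(h,f)=1-\bar f\to1$. Expanding the square and using \eqref{eq:test}, we find $\En_0(h-\Gamma f)=o(\Gamma)$. Thus, for every $g$,
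\begin{equation}
\label{eq:repr}
\bar g=\omega(g)-\Gamma\En_0(f,g)+o\bigl(\sqrt{\Gamma\En(g)}\bigr).
\end{equation}

Let $Z=\{k,k'\}$ with $|k-k'|>3\ell/\log n$. The moves along which $f$ varies acquire no point of $Z$. Let $e_k$ be their contribution to $\En_Z(g)$, and let $e'_k$ be the contribution of $B(k,b)$ to $\mu(\kappa_Zg^2)$. By Cauchy--Schwarz, \eqref{eq:kill} and \eqref{eq:test},
\[
|\omega(g)|\le(1+o(1))\sqrt{\frac{n\,e'_k}{\bar b\,p_k}},\qquad
\Gamma|\En_0(f,g)|\le(1+o(1))\sqrt{\frac{\Gamma e_k}{p_k}}+o\bigl(\sqrt{\Gamma\En(g)}\bigr).
\]
We insert these bounds in \eqref{eq:repr} and apply Cauchy--Schwarz once more. With \eqref{eq:poincare} and \eqref{eq:killed}, this gives
\[
p_k\|g\|_\mu^2/M\le e_k+e'_k+o(\En_Z(g)).
\]
The same holds at $k'$, and the four contributions involve distinct terms of $\En_Z(g)$. So the largest eigenvalue of $P_Z$, which is its norm, is at most $1-(p_k+p_{k'}-o(1))/M$. Therefore
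\begin{equation}
\label{eq:two}
\Prob(k,k'\notin\Omega_m)\le e^{-tp_k-tp_{k'}}+o(1).
\end{equation}

Let $U=1-|\Omega_m|/n$ and $u=\int e^{-tp}$. By \eqref{eq:one}, $\Exp U\ge u-o(1)$. Since \eqref{eq:two} covers all but $o(n^2)$ pairs, $\Exp U^2\le u^2+o(1)$. Hence $\Exp(U-u)^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
By Proposition~\ref{prop:range}, \eqref{eq:M} and \eqref{eq:law}, the chain is stopped at a time asymptotic in probability to
\[
\lambda M\sim\frac n{\pi\sigma^2p_*}\,y\,(y+\log J).
\]
We compare this time with \eqref{eq:m0}. Assume that $y\to\infty$, put $y'=\min(y,\log(n/J))$ and fix $\varepsilon\in(0,1)$. The sparsity $s=\lfloor Je^{(1-\varepsilon)y'}\rfloor$ is at most $n/b^4$ and has $m_\star\le(1-\varepsilon+o(1))\lambda M$. By Theorem~\ref{thm:time}(i), $s^\star\ge s$ w.h.p.

If $(1+2\varepsilon)y\ge\log(n/J)$, then $\log(s^\star/J)\le(1+2\varepsilon)y'$ because $s^\star\le n$. Otherwise $s=\lceil Je^{(1+\varepsilon)y}\rceil$ is at most $n/b^4$ and has $m_\star\ge(1+\varepsilon-o(1))\lambda M$. By Theorem~\ref{thm:time}(ii), $s^\star<s$ w.h.p.

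If $y$ is bounded, every sequence $s\le n/b^4$ with $s/J\to\infty$ has $m_\star/M\to\infty$, so $s^\star<s$ w.h.p. Since $s/J$ may diverge arbitrarily slowly, $s^\star/J$ is bounded in probability.
\end{proof}

\section{Results and discussion}

\emph{Dependence on the sparsity.} For the continuous chain of \cite{Chauffert13}, where $b=1$ and $\alpha=0$, the known bound was of order $ns^2\log n$, and the hoped-for one was of order $ns\log n$. The true number of steps is $n\log^2s/(\pi p_*)$ to first order. The proofs show that this is also the time at which every disc of radius $2\sqrt{n/s}$ has been reached. For $p=1$ and $s=n$, we recover the cover time $\frac4\pi N^2\log^2N$ of \cite{DPRZ04}.

\emph{Continuous random walks.} For $b=1$, $\alpha=0$ and $p=1$, Theorem~\ref{thm:acc} reads
\[
s^\star=\exp\Bigl((1+o(1))\sqrt{\log n\,\log\tfrac r{r-1}}\Bigr).
\]
The same number of independent frequencies recovers a sparsity $n^{1-o(1)}$. The negative assessment of random walks in \cite{Chauffert14} thus holds for the sampler itself, whatever proof technique is used. A variable density does not improve this worst case, since $\lambda p_*\le\log\frac r{r-1}$.

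\emph{Jumps.} Take $b=1$. As long as $\log J=o(\sqrt{\log n})$, jumps do not change $\log s^\star$ to first order. For $\alpha=n^{-a}$ with $0<a<1$, the root $y$ is bounded and $s^\star=O(\alpha n)$ in probability, while the trajectory makes of order $\alpha n\log n$ jumps. In this regime the chain needs more discontinuities than there are coefficients to recover.

\emph{Smoother trajectories.} Take $\alpha=0$. Straight moves of length $b=o(\log n)$ do not change $\log s^\star$ to first order. For $b\sim\beta\log^2n$ with $\beta>0$ fixed,
\[
s^\star=n^{\min\left(1,\ \sqrt{\pi\lambda p_*\beta/2}\right)+o(1)} .
\]
A single connected trajectory therefore reaches the sparsity $n^{1-o(1)}$ exactly when $\beta\ge2/(\pi\lambda p_*)$. This supports the move towards more regular trajectories begun in \cite{Chauffert13} with second order chains, although we model regularity here by straight Metropolis moves.

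\emph{Scope.} The results are asymptotic, and we make no numerical claim at clinical resolutions. They assume a periodic grid and a fixed number of wavelet levels. They concern all supports at once, so images with a more favourable structure may be recovered earlier. In particular, a theory of good reconstructions from nearest-neighbour walks with few jumps has to use more than the number of nonzero coefficients.

\section{Conclusion}

Markovian sampling of a two-dimensional $k$-space has a sharp recovery threshold, which coincides to first order with the time needed to cover $k$-space at resolution $\sqrt{n/s}$. At a fixed acceleration factor, Eq.~\eqref{eq:law} gives the joint effect of the density, the jumps and the length of the straight moves. Polynomially many jumps are needed to bring a nearest-neighbour walk to a polynomial sparsity, whereas straight moves of length of order $\log^2n$ achieve it with no jump at all. Non-periodic boundaries, densities that are singular at the origin and structured supports remain to be treated.

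\begin{thebibliography}{99}

\bibitem{Candes06}
E.~Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, pp.~489--509, 2006.

\bibitem{Donoho06}
D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1289--1306, 2006.

\bibitem{Lustig07}
M.~Lustig, D.~L. Donoho, and J.~M. Pauly, ``Sparse MRI: The application of compressed sensing for rapid MR imaging,'' \emph{Magn. Reson. Med.}, vol.~58, no.~6, pp.~1182--1195, 2007.

\bibitem{Rudelson08}
M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, pp.~1025--1045, 2008.

\bibitem{Bourgain14}
J.~Bourgain, ``An improved estimate in the restricted isometry problem,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~2116. Springer, 2014.

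\bibitem{Haviv17}
I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~2169. Springer, 2017.

\bibitem{BIK1}
W.~Burstein, A.~Iosevich, and B.~Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.

\bibitem{Chauffert13}
N.~Chauffert, P.~Ciuciu, P.~Weiss, and F.~Gamboa, ``From variable density sampling to continuous sampling using Markov chains,'' arXiv:1307.6960, 2013.

\bibitem{Chauffert14}
N.~Chauffert, P.~Ciuciu, J.~Kahn, and P.~Weiss, ``Variable density sampling with continuous trajectories,'' \emph{SIAM J. Imaging Sci.}, vol.~7, no.~4, 2014; arXiv:1311.6039.

\bibitem{Garg18}
A.~Garg, Y.~T. Lee, Z.~Song, and N.~Srivastava, ``A matrix expander Chernoff bound,'' in \emph{Proc. 50th ACM STOC}, 2018.

\bibitem{Bigot16}
J.~Bigot, C.~Boyer, and P.~Weiss, ``An analysis of block sampling strategies in compressed sensing,'' arXiv:1305.4446.

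\bibitem{Boyer19}
C.~Boyer, J.~Bigot, and P.~Weiss, ``Compressed sensing with structured sparsity and structured acquisition,'' arXiv:1505.01619.

\bibitem{Foucart13}
S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{BIK2}
W.~Burstein, A.~Iosevich, and B.~Krause, ``A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems,'' arXiv:2610.39025, 2026.

\bibitem{DPRZ04}
A.~Dembo, Y.~Peres, J.~Rosen, and O.~Zeitouni, ``Cover times for Brownian motion and random walks in two dimensions,'' \emph{Ann. of Math.}, vol.~160, pp.~433--464, 2004.

\bibitem{Schmidt18}
M.~A. Schmidt, ``A simple proof of the DPRZ-theorem for 2d cover times,'' arXiv:1805.09744, 2018.

\bibitem{Belius17}
D.~Belius and N.~Kistler, ``The subleading order of two dimensional cover times,'' \emph{Probab. Theory Related Fields}, vol.~167, 2017.

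\bibitem{Lezaud98}
P.~Lezaud, ``Chernoff-type bound for finite Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~8, no.~3, pp.~849--867, 1998.

\end{thebibliography}

\end{document}
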